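# FROM CONVEX PIECES TO MODEL SIZE: A CAPACITY LAW FOR RAY-BASED LEARNING TO OPTIMIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ray parametrisation can reach every feasible point and still need an enormous model to aim its rays. We determine how large that model must be. Let the feasible set be a union of $C$ convex pieces in $\mathbb R^d$, of arbitrary shape, and let the objective be convex and additive over independent parameters. For every fixed small expected gap, the worst-case number of model bits, and of solved training instances, is
$$\big(C\cdot d^{\ln d}\big)^{\Theta(1)}.$$
The upper bound is attained by a trained solver that is feasible on every instance and uses at most $C$ anchors, one ray per anchor and one segment per ray. The lower bound holds for star-shaped sets. It persists under polynomially many rounds of re-anchoring, each with $2^{d^{\Omega(1)}}$ rays and unlimited segments. In particular, sets with anchor–segment budget $(1,1)$ can require models of size $2^{\Omega(d)}$. The main tool is a metric-entropy bound for the noise operator in high $L^s$ norms, proved by encoding one sweep of a Gibbs sampler. The results concern information and do not bound running time.

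## 1 INTRODUCTION

Knowing that some ray reaches the solution does not tell a learned solver which ray to cast. Ray methods in learning-to-optimize (L2O) predict a direction from a feasible anchor and let an oracle mark the feasible part of the ray. PRISM (Anonymous, 2026) extends them to non-convex sets with $A$ anchors and $K$ segments per ray. It proves universal approximation when the budget $(A,K)$ covers the set, and it turns measured coverage into the existence of parameters with a small gap. Neither statement bounds the size of the model or the data needed to train it. Its experiments find very different gaps at equal coverage, and a convex problem on which all its ray configurations stall.

We ask how much a feasible solver has to learn, and which property of the set decides it. The budget $(A,K)$ gives no useful bound, since sets with budget $(1,1)$ can be exponentially hard. The number $C$ of convex pieces does, and it enters only polynomially.

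The polynomial dependence is the difficult part. A piece may be optimal on only a $1/C$ fraction of the instances, so an accurate predictor for that piece on average can fail wherever the piece is needed. Forcing a polynomial approximation to be accurate on such rare sets leads to degree about $\log C$, hence size $C^{O(\log d)}$. We remove the $\log d$ from this exponent by describing the rare sets themselves economically.

**Contributions.** **(i) A size law.** With $\Gamma=C\,d^{\ln d}$, the worst-case model size for expected gap $\varepsilon$ lies between $\Gamma^{\Omega(1/\varepsilon)}$ and $\Gamma^{O(1/\varepsilon^2)}$. The lower bound allows extra heads, segments and re-anchoring (Thm. 4.1). **(ii) A guarantee for a trained solver.** Anchors and directions can be learned from $\Gamma^{O(1/\varepsilon^2)}$ solved instances. No margin, curvature bound or continuity of the solution map is assumed (Thm. 4.2). **(iii) An entropy theorem.** Smoothed bounded functions on a product space have short descriptions that remain accurate on rare events (Thm. 4.3).

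## 2 RELATED WORK

**Feasible parametrisations.** RAYEN (Tordesillas et al., 2023) and Soft-Radial Projection (Schneider & Kuhn, 2026) use rays in convex sets, and the latter proves universal approximation. ShardNet (Chung & Kousik, 2026) routes over a union of polyhedra and projects onto the chosen one. We use PRISM's oracle and its organisation into anchors, rays and hard routing.

**Memory against online computation.** The closest quantitative work is Pan et al. (2026). They give matching memory bounds for warm-starting a fixed number of iterations on convex parametric problems, and these bounds are exponential in the parameter dimension. We study expected gaps under independent parameters and allow non-convex sets. Our lower bound uses the chain of hidden vectors of Nemirovski (1994); see also Diakonikolas & Guzmán (2020). Those bounds give the algorithm no prior knowledge of the problem, whereas a trained model may store the chain. We therefore distribute many chains over overlapping subsets of the parameters and treat the model as auxiliary input, in the spirit of Unruh (2007).

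**Smoothing and structure.** Learning by low-degree truncation is due to Linial et al. (1993). Using noise to pay only logarithmically for the dimension of the range goes back to Pisier (1980). Eldan (2018) and Austin (2020) approximate low-complexity measures by mixtures of product measures in transport distance, which is too coarse to preserve feasibility here.

Our proof borrows several techniques:

- hypercontractivity from log-Sobolev inequalities (Gross, 1975), in the $L^s$ form studied by Mossel et al. (2013);
- eigenvalue counting through traces of powers (Davies & Simon, 1984; Arora et al., 2015);
- Markov chains started at a stored sample (Koehler et al., 2025);
- the boosting argument of Trevisan et al. (2009).

To our knowledge, the entropy bound and the size law are new.

## 3 METHOD

**Problem setting.** We consider
$$\min_{y\in Y} f(y;x),\qquad f(y;x)=\sum_{i=1}^p f_i(y;x_i),\tag{1}$$
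where $Y\subset\mathbb R^d$ is fixed and $f(\cdot\,;x)$ is continuous and convex. The parameter $x$ is uniform on $\Omega=[q]^p$, with $p\le d$ and $2\le q\le d$. This models independent parameters quantised to $q$ quantiles. For larger $p$ or $q$, read $\max(d,p,q)$ for $d$ in the upper bounds. Linear costs and the projection objective $\|y-x\|^2$ have the form (1). Put
$$\operatorname{gap}(y;x)=f(y;x)-\min_Y f(\cdot\,;x),\qquad \operatorname{osc}(x)=\max_{y\in Y}\operatorname{gap}(y;x).$$

**Definition 3.1 (Convex cover; examples).** A *convex cover* of $Y$ is a representation $Y=Y_1\cup\dots\cup Y_C$ by compact convex sets, which may overlap. An *example* is a triple $(x,y^\circ(x),J(x))$ with $x$ uniform. Here $y^\circ$ is an arbitrary fixed label map, and the tag $J(x)$ names a piece containing $y^\circ(x)$.

For disjoint pieces the tags can be recovered with the oracle, because two labels share a piece exactly when their chord is feasible.

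**Definition 3.2 (Ray solver).** An *$(S,R,N)$-solver* is a deterministic procedure that receives $x$ and a *model* $\theta\in\{0,1\}^S$. It makes $R$ adaptive rounds of at most $N$ oracle calls and then returns a point. A call names any ray and receives its whole intersection with $Y$. The procedure may depend on $f$, but not on $Y$. It *solves $Y$ with gap $\varepsilon$* if, for some $\theta$, its output lies in $Y$ for every $x$ and has expected gap at most $\varepsilon$.

The model contains everything stored about $Y$, including weights and anchors. A finite-precision PRISM with $M$ heads per anchor has $R=1$ and $N=AM$. Re-anchoring along straight rays corresponds to $R>1$.

### 3.1 Anchors from Labels

Split the examples into two halves. For each tag $j$ in the first half, choose labels $v_{j,0},\dots,v_{j,r_j}$ with that tag that span a simplex of largest volume in the affine hull of all such labels. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). Its centroid $a_j\in Y_j$ is the anchor. It need not be an interior point of $Y$.

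Call $x$ *kept* if $y^\circ(x)$ is an affine combination of the $v_{J(x),i}$ with coefficients in $[-1,1]$. Let $H=C(d+1)$ and define $h(x)\in\mathbb R^H$ as follows. For kept $x$, block $J(x)$ holds these coefficients and the other blocks are zero. Otherwise $h(x)=0$. Thus $\|h(x)\|_1\le d+1$.

### 3.2 Directions from a Smoothed Label Map

Let $x'$ be obtained from $x$ by resampling each coordinate independently with probability $1-e^{-t}$. The *noise operator* is $T_tg(x)=\mathbb E[g(x')\mid x]$. Set
$$t=\varepsilon/4,\qquad n=160d^3/\varepsilon^2,\qquad s=\ln n+\ln H/\ln d,\tag{2}$$
and let $\mathcal N$ be the family of test functions given by Thm. 4.3 for these values.

On the second half of the data, compute the empirical mean of $h_c\varphi$ for every coordinate $c$ and every $\varphi\in\mathcal N$. Choose $\hat h:\Omega\to\mathbb R^H$, with $\|\hat h(x)\|_1\le d+1$ for all $x$, whose true means $\mathbb E[\hat h_c\varphi]$ match these numbers within $1/(Hn)$. Take $\hat h=0$ if none exists, and break ties by a fixed rule. This is a minimum-distance estimator (Yatracos, 1985). The direction at anchor $j$ is
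$$\mathbf d_j(x)=\sum_i T_t\hat h_{j,i}(x)\,(v_{j,i}-a_j).\tag{3}$$

### 3.3 Routing

The solver obtains the first feasible segment of each ray $a_j+\mathbb R_{\ge0}\mathbf d_j(x)$. A zero direction gives the single point $a_j$. It returns the point of least objective on these segments, so its output is always feasible. Unlike in PRISM, the radius and the route are chosen by objective value.

## 4 THEORY

**Notation.** Write $\Gamma=C\,d^{\ln d}$. Implicit constants are absolute unless $\varepsilon$ is declared fixed. Counting bits requires a scale, so let $\mathcal Y(d,C)$ consist of the unions of at most $C$ compact convex subsets of $[-1,1]^d$, each containing an axis-parallel cube of side $1/d$. An objective (1) is *normalised* if each $f(\cdot\,;x)$ has oscillation at most $1$ on $[-1,1]^d$.

**Theorem 4.1 (Size law).** *Let $d$ be sufficiently large, $d^{-1/40}\le\varepsilon\le1/100$ and $1\le C\le e^{\varepsilon^2d}$.*

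***(i)*** *For every normalised objective, some $(S,1,C)$-solver with $S\le\Gamma^{O(1/\varepsilon^2)}$ solves every $Y\in\mathcal Y(d,C)$ with gap $\varepsilon$. It uses only the first segment of each ray.*

***(ii)*** *There is a normalised objective, affine in $y$, with the following property. Suppose an $(S,R,N)$-solver with $R\le d^{1/11}$ and $N\le C\,2^{d^{1/11}}$ solves every star-shaped $Y\in\mathcal Y(d,C)$ with gap $\varepsilon$. Then $S\ge\Gamma^{\Omega(1/\varepsilon)}$.* (Proof: App. A.1.)

For fixed $\varepsilon$, the two parts give $\log S=\Theta(\log C+\log^2d)$ throughout the stated range. At $C=1$, polynomial-size models fail on convex polytopes, even with re-anchoring. At $\varepsilon=1/100$ and the largest $C$, the bound is $2^{\Omega(d)}$. The hard sets in that case lie in $[-1,1]^d$ and are star-shaped about every point of $[-\frac12,\frac12]^d$.

**Theorem 4.2 (Trained-solver guarantee).** *Let $Y$ have a convex cover with $C$ pieces, let $\mathbb E\operatorname{osc}(x)^2\le1$, and let $1/d\le\varepsilon\le1$. Given $\Gamma^{O(1/\varepsilon^2)}$ examples, the method of Sec. 3 returns a solver $\hat y$ with $\hat y(x)\in Y$ for every $x$ and*
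$$\mathbb E\operatorname{gap}(\hat y(x);x)\le \mathbb E\operatorname{gap}(y^\circ(x);x)+\varepsilon .$$
*The left expectation includes the training data.* (Proof: App. A.2.)

The labels may come from a local solver, and the pieces may be lower-dimensional. Conversely, the hard problems of Thm. 4.1(ii) have sign vectors as optimal labels, so one example occupies $O(d\log d)$ bits. A training set can serve as a model. Hence, in the setting of Thm. 4.1(ii), a deterministic learner trained only on such examples needs $\Gamma^{\Omega(1/\varepsilon)}$ of them.

**Theorem 4.3 (Entropy of smoothed functions).** *Let $n\ge\max(8,p,q)$, $0<t\le1$ and $s\ge\ln n$. There is a family $\mathcal N$ of functions $\Omega\to[-1,1]$ with*
$$\ln|\mathcal N|\le n^{O(s/t^2)}$$
*such that every $g:\Omega\to[-1,1]$ satisfies $\|T_tg-\varphi\|_s\le1/n$ for some $\varphi\in\mathcal N$. The norm is taken under the uniform measure.* (Proof: App. A.3.)

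Truncating by degree and comparing $L^s$ with $L^2$ gives $n^{O(s\ln n/t)}$. For fixed $t$, the theorem removes the factor $\ln n$ from the exponent, and this is what makes the size law polynomial in $C$.

The proof first compresses smoothed functions under any sufficiently dense measure that the decoder already knows. The set where an approximation fails is not known to the decoder. We reveal one point of it and run a Gibbs sweep from there. Each step needs values only under the law of the previous step, which by then is known.

## 5 DISCUSSION AND LIMITATIONS

**Ray layers and solver layers.** For a linear objective $\langle c,y\rangle$, one nearest-point projection of $-\lambda c$ onto $Y\subseteq[-1,1]^d$ has gap at most $d/(2\lambda)$ and needs no model. Thm. 4.1(ii) therefore separates ray oracles from projection oracles superpolynomially. It does not explain any particular benchmark. Its hard sets necessarily have long descriptions, since a model could otherwise store the constraints.

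**Limitations.** The bounds differ in their dependence on $\varepsilon$, except when $C\le d^{O(1)}$ (Remark A.2). The upper bound counts bits, examples and oracle calls, and we do not show that its model can be fitted or evaluated efficiently. Remark A.2 gives a variant with bounded running time and a worse dependence on $C$. The feasible set is fixed and the parameters are independent. The $d^{\ln d}$ lower bound uses an alphabet that grows with $d$. Whether it holds against adaptive solvers for binary parameters remains open.

**Conclusion.** The anchor–segment budget determines which points can be emitted. The worst-case information needed to emit good ones is polynomial in the number of convex pieces and quasi-polynomial in the dimension, and neither dependence can be removed.

## A PROOFS

### A.1 Proof of Theorem 4.1

**Part (i).** Let $y^\star$ be an optimum for $x$, and let $Q$ be the cube in a piece containing it. The cube $(1-\varepsilon/2)y^\star+(\varepsilon/2)Q$ lies in that piece, and by convexity its points have gap at most $\varepsilon/2$. It contains a dyadic point with $O(\log d)$ bits per coordinate. Use that point as the label $y^\circ(x)$.

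Apply Thm. 4.2 with $\varepsilon/2$. Some training set gives expected gap at most $\varepsilon$. Take it as the model, and take Sec. 3 as the procedure. □

**Part (ii).** Write $y=(u,v)$ with $u\in[-1,1]^{p\times q}$, and put
$$\alpha(u,x)=\frac1p\sum_{i=1}^p\frac{1+u_{i,x_i}}2,\qquad f(y;x)=1-\alpha(u,x).$$
This objective is normalised. Let $u(x)$ equal $+1$ at the positions $(i,x_i)$ and $-1$ elsewhere. Then $\alpha(u(x),z)=1-\operatorname{dist}(x,z)$, where $\operatorname{dist}$ is normalised Hamming distance. For vectors of length $D$, write $\langle w,v\rangle=w\cdot v/D$.

**Step 1 (what a model can expose).** The set $Y$ will depend on $W$ independent uniform *keys* in $\{\pm1\}^D$. Each key is assigned to an *entry*, to a block of $D$ coordinates of $v$, and possibly to a *release round*. A point *touches* a key if its inner product with the key, on that block, exceeds $\delta$ in absolute value.

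Fix a model and run the solver on all $q^p$ instances in lockstep. Clip each ray to a segment in $[-1,1]^d$, and regard the outputs as degenerate segments in round $R+1$. Initially no key is public. Once the segments of a round are chosen, two things happen:

1. An entry becomes *exposed* if an endpoint touches one of its non-public keys.
2. All keys of exposed entries, and all keys released in this round, become public.

Call the construction *hiding* if the answers of each round are a function of its segments and the keys that are then public.

**Lemma A.1 (Exposure).** *If the construction is hiding and*
$$4W(R+1)Nq^p\,e^{-D\delta^2/2}\le1/16,\tag{4}$$
*then with probability at least $14/15$ no model exposes more than $S$ entries.*

*Proof.* For each exposed entry, record the round of exposure and one key responsible. There are at most $(W(R+1))^m$ records with $m$ entries.

Fix a model and a record. The record determines which keys are public in each round. By hiding, in any run with this record the segments of a round are a fixed function of the keys public before it. Extend this function arbitrarily to key values for which no such run exists.

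The keys recorded for that round are not among its arguments. Conditionally on those arguments, they are independent and uniform. By Hoeffding's inequality, each is touched with probability at most $4Nq^pe^{-D\delta^2/2}$. Multiplying over rounds and summing over records, exactly $m$ entries are exposed with probability at most $16^{-m}$. Finally, $2^S\sum_{m>S}16^{-m}\le1/15$. □

**Step 2 (the case $\ln C<\ln^2d$).** Here one convex piece suffices. Set
$$p=q=\lfloor(d/9)^{1/10}\rfloor,\quad k=\Big\lfloor\frac{\ln(p/2)}{8\varepsilon}\Big\rfloor,\quad L=8p^2,\quad D=p^7,\quad\delta=\frac1{24p^2}.$$
For large $d$ we have $k\le\varepsilon p$, $R+1\le p$ and $N\le2^p$.

A random $k$-subset of $[p]$ lies in a given set of size at least $(1-3\varepsilon)p$ with probability at least $(1-4\varepsilon)^k\ge2/p$. Among $L$ independent subsets, fewer than $L/p$ do so with probability at most $e^{-2p}$, by Chernoff's bound. We can therefore fix $k$-subsets $I_1,\dots,I_L$ such that every set of at least $(1-3\varepsilon)p$ indices contains at least $L/p$ of them.

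The entries are the pairs $(\ell,a)$ with $a\in[q]^{I_\ell}$. Each has keys $w_{\ell,a,1},\dots,w_{\ell,a,p}$. Key $w_{\ell,a,r}$ is released in round $r$ and is assigned to a block $v_{\ell,r}$. This uses $p^2+8p^{10}\le d$ coordinates, and the rest are padding. Define the concave scores
$$\phi_{\ell,a}(v)=\min_{r\le p}\big(\langle w_{\ell,a,r},v_{\ell,r}\rangle+3r\delta\big)$$
and the polytope
$$Y=\Big\{y\in[-1,1]^d:\ \frac1L\sum_\ell\phi_{\ell,z|I_\ell}(v)\ge\frac{\alpha(u,z)-1+3\varepsilon}{3\varepsilon p}\ \text{ for all }z\in\Omega\Big\}.\tag{5}$$
It contains $[-1/d,1/d]^d$, where the left sides are positive and the right sides negative.

*The optimum is zero.* With probability $1-o(1)$, any two distinct keys have inner product at most $\delta$ in absolute value. On this event, given $x$, take $u=u(x)$ and $v_{\ell,r}=w_{\ell,x|I_\ell,r}$. Every score is nonnegative, and $\phi_{\ell,z|I_\ell}\ge1$ when $z$ agrees with $x$ on $I_\ell$.

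If $\operatorname{dist}(x,z)\le3\varepsilon$, the left side of (5) is at least $1/p$ and the right side is at most $1/p$. Otherwise the right side is negative. So this point is feasible and has objective zero.

*The construction is hiding.* Consider an entry still unexposed after round $r$. Along every segment of that round, its keys with index at least $r$ have inner product in $[-\delta,\delta]$. The minimum defining its score is therefore attained at an index at most $r$, and those keys are public.

Condition (4) holds because $W\le8p^{p+3}$ and $D\delta^2/2=p^3/1152$. Fix keys for which the optimum is zero and the conclusion of Lemma A.1 holds.

*Counting.* Suppose a model solves $Y$ with gap $\varepsilon$. At least half of the instances $x$ then have gap below $2\varepsilon$. For each of them, (5) with $z=x$ makes the average score of the output exceed $1/(3p)$.

At an output, an unexposed entry scores at most $\delta+3p\delta\le1/(6p)$, and an exposed entry scores at most $2$. So more than $L/(12p)$ of the entries $(\ell,x|I_\ell)$ are exposed. Each entry belongs to a $p^{-k}$ fraction of the instances. Hence $Sp^{-k}\ge L/(24p)\ge1$, and
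$$S\ge p^k=d^{\Omega(\ln d/\varepsilon)}=\Gamma^{\Omega(1/\varepsilon)}.$$

**Step 3 (the case $\ln C\ge\ln^2d$).** Set
$$q=\lceil1/\varepsilon\rceil,\qquad p=\Big\lfloor\frac{\ln(C-1)}{72\varepsilon\ln q}\Big\rfloor,\qquad D=d-pq\ge d/2,\qquad\delta=\tfrac14.$$
For $c\in\{4.5,\,36\}$, a Hamming ball of radius $c\varepsilon$ has at most $(eq/(c\varepsilon))^{c\varepsilon p}\le q^{2c\varepsilon p}$ points. Greedy colouring therefore gives $\Omega$ at most $C-1$ colours, with distinct points of equal colour more than $36\varepsilon$ apart.

Each $z\in\Omega$ is an entry with one key $w_z$, assigned to all of $v$ and never released. Let $U_j$ be the convex hull of $[-\frac12,\frac12]^{pq}$ and the points $u(z)$ of colour $j$. Let $Y$ be the union of
$$Y_0=\{y\in[-1,1]^d:\alpha(u,z)\le1-3\varepsilon\ \text{ for all }z\}$$
and, for each colour $j$,
$$Y_j=\{(u,v)\in U_j\times[-1,1]^D:\ 1-\alpha(u,z)\ge12\varepsilon(1-\langle w_z,v\rangle)\ \text{ for all }z\text{ of colour }j\}.$$
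Every piece is convex and contains $[-\frac12,\frac12]^d$, so $Y$ is star-shaped about each point of that cube. The point $(u(x),w_x)$ lies in the piece of the colour of $x$, so the optimum is zero.

*One key controls each point of a piece outside $Y_0$.* Suppose $u\in U_j$ and $\alpha(u,x)>1-3\varepsilon$ for some $x$. Write $u$ as a convex combination of the points generating $U_j$. Those with $1-\alpha(\cdot,x)>9\varepsilon$ have total weight below $1/3$. They include the cube and all but at most one $u(z)$. Thus one $z$ has weight above $2/3$. It follows that
$$\operatorname{dist}(x,z)<4.5\varepsilon,\qquad 1-\alpha(u,z)<7.5\varepsilon,\qquad 1-\alpha(u,z')>24\varepsilon$$
for every other $z'$ of colour $j$. The constraints of these $z'$ hold for all $v$. The constraint of $z$ can hold only if $\langle w_z,v\rangle>3/8$.

A queried point outside $Y_0$ therefore lies outside $Y_j$ if this $z$ is unexposed. If $z$ is exposed, membership depends only on a public key. So the construction is hiding. Condition (4) holds because $q^{2p}\le e^{\varepsilon d/36}$, $C\le e^{\varepsilon^2d}$ and $D\delta^2/2\ge d/64$.

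*Counting.* Fix keys as in Lemma A.1. A feasible output with gap below $2\varepsilon$ touches some $w_z$ with $\operatorname{dist}(x,z)<4.5\varepsilon$. So half of $\Omega$ is covered by $S$ balls of that radius, which gives
$$S\ge\tfrac12q^{(1-9\varepsilon)p}=C^{\Omega(1/\varepsilon)}=\Gamma^{\Omega(1/\varepsilon)}.\qquad\square$$

### A.2 Proof of Theorem 4.2

Write $T=T_t$ and $\gamma=\mathbb E\operatorname{gap}(y^\circ(x);x)$.

**Step 1 (noisy labels are nearly optimal).** The pair $(x,x')$ is exchangeable. Given $x'$, each $x_i$ is copied from $x_i'$ with probability $e^{-t}$ and is otherwise fresh. Let $x''$ be uniform and independent of $x'$. Additivity of $f$ gives
$$\mathbb E\operatorname{gap}(y^\circ(x');x)=e^{-t}\gamma+(1-e^{-t})\,\mathbb E\operatorname{gap}(y^\circ(x');x'')\le\gamma+t.\tag{6}$$

**Step 2 (most labels are kept).** By Cramer's rule and maximality of the volume, all $m$ examples in the first half are kept. The kept set is determined by at most $H$ of them, so the compression argument of Littlestone & Warmuth (1986) applies. For a fixed choice of these indices, if more than $\varepsilon^2/8$ of $\Omega$ is not kept, the other examples are all kept with probability at most $(1-\varepsilon^2/8)^{m-H}$. There are at most $(m+1)^H$ choices.

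Thus, once $m$ exceeds a fixed polynomial in $H/\varepsilon$, the function $\kappa(x)=\mathbb P(x'\text{ is kept}\mid x)$ satisfies
$$\mathbb E(1-\kappa)\le\varepsilon^2/4.\tag{7}$$

**Step 3 (estimation).** Let $\operatorname{err}(x)=\|T\hat h(x)-Th(x)\|_1$. Condition on the first half. Suppose the second half has at least $2H^2n^2\ln(2Hn|\mathcal N|)$ examples. By Hoeffding's inequality, all empirical means are then accurate to $1/(Hn)$, except with probability $1/n$. On this event $h$ is an eligible choice for $\hat h$, so
$$|\mathbb E[(h_c-\hat h_c)\varphi]|\le2/(Hn)\quad\text{for all }c\text{ and all }\varphi\in\mathcal N.$$
Let $g_c$ be the sign of $T(h_c-\hat h_c)$, and let $\varphi_c\in\mathcal N$ approximate $Tg_c$. Since $T$ is self-adjoint,
$$\mathbb E_x\operatorname{err}=\sum_c\mathbb E[(h_c-\hat h_c)Tg_c]\le\frac2n+2(d+1)\,\mathbb E\max_c|Tg_c-\varphi_c|\le\frac{2+2(d+1)H^{1/s}}n.$$
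By (2), $H^{1/s}\le d$. Off the event we still have $\mathbb E_x\operatorname{err}\le2(d+1)$. Therefore
$$2(d+1)\,\mathbb E\operatorname{err}\le40d^3/n=\varepsilon^2/4.\tag{8}$$
Since $s\ln n=O(\ln C+\ln^2d)$, Thm. 4.3 bounds the number of examples by $\Gamma^{O(1/\varepsilon^2)}$.

**Step 4 (some ray contains a good point).** Fix $x$. Let $\tau_j$ be the largest absolute error in block $j$, and put
$$\lambda_{j,i}=T\hat h_{j,i}(x)+\tau_j=Th_{j,i}(x)+\xi_{j,i},\qquad0\le\xi_{j,i}\le2\tau_j.$$
Let $W_j=\sum_i\lambda_{j,i}$, and let $B_j$ be the event that $x'$ is kept and has tag $j$. Then
$$W_j=\mathbb P(B_j\mid x)+\sum_i\xi_{j,i},\qquad\sum_i\lambda_{j,i}v_{j,i}=\mathbb E[y^\circ(x')\mathbf 1_{B_j}\mid x]+\sum_i\xi_{j,i}v_{j,i}.$$
If $W_j>0$, the point $b_j=W_j^{-1}\sum_i\lambda_{j,i}v_{j,i}$ is therefore a convex combination of points of $Y_j$. Since $\sum_i(v_{j,i}-a_j)=0$, it equals $a_j+\mathbf d_j(x)/W_j$. So it lies on the first segment of ray $j$, and $\hat y(x)$ is at least as good as $b_j$.

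Using $\sum_jW_j\ge\kappa(x)$ and convexity,
$$\kappa(x)\operatorname{gap}(\hat y(x);x)\le\sum_{j:W_j>0}W_j\operatorname{gap}(b_j;x)\le\mathbb E[\operatorname{gap}(y^\circ(x');x)\mid x]+2(d+1)\operatorname{err}(x)\operatorname{osc}(x).$$
The gap is also at most $\operatorname{osc}(x)$. Hence
$$\operatorname{gap}(\hat y(x);x)\le\mathbb E[\operatorname{gap}(y^\circ(x');x)\mid x]+\operatorname{osc}(x)\min\{1,\ 1-\kappa(x)+2(d+1)\operatorname{err}(x)\}.$$
By (6)–(8) and Cauchy–Schwarz, its expectation is at most $\gamma+\varepsilon/4+\varepsilon/\sqrt2\le\gamma+\varepsilon$. □

**Remark A.2 (Few pieces).** Step 4 uses the estimate only through (8). We may instead estimate the coefficients of $Th$ of degree at most $k$ in an orthonormal product basis by empirical means, as in Linial et al. (1993). Here degree counts the coordinates involved. With $m$ examples, Parseval's identity bounds the expected squared Euclidean error by $(d+1)(e^{-2tk}+(pq)^k/m)$.

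So (8) holds with $k=O(\log(Cd)/\varepsilon)$ and $d^{O(k)}$ examples. Given the simplices, the directions are fitted and evaluated in $d^{O(k)}$ operations. For $C\le d^{O(1)}$, this matches Thm. 4.1(ii) in $\varepsilon$ as well.

### A.3 Proof of Theorem 4.3

Let $\mu$ be uniform on $\Omega$, and let $\mathbb E_k$ average over coordinate $k$. The generator of $T_t$ is $\sum_k(\mathbb E_k-I)$. Write $\operatorname{Ent}Z=\mathbb E[Z\ln(Z/\mathbb EZ)]$, and define $\operatorname{Ent}_k$ in the same way with $\mathbb E_k$. We use two standard facts about $Z\ge0$:
$$\operatorname{Ent}Z\le\sum_k\mathbb E\operatorname{Ent}_kZ,\qquad\operatorname{Ent}Z\le\mathbb E[Z\ln(Z/c)-Z+c]\quad(c>0).$$
Put $\Lambda=\max(2,\ln q)$, so that $\Lambda\le\ln n\le s$.

**Lemma A.3 (Entropy production).** *For $\sigma\ge\Lambda$, $\tau\ge0$ and any real function $g$,*
$$\sum_k\mathbb E\operatorname{Ent}_k|T_\tau g|^\sigma\le-7\,\frac{\partial}{\partial\tau}\mathbb E|T_\tau g|^\sigma,\tag{9}$$
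$$\|T_\tau g\|_{\sigma e^{\tau/7}}\le\|g\|_\sigma.\tag{10}$$

*Proof.* We first show that every $G\ge0$ on $[q]$ satisfies
$$\operatorname{Ent}G^\sigma\le7\sigma\mathcal D,\qquad\text{where }\mathcal D=\mathbb EG^\sigma-\mathbb EG^{\sigma-1}\,\mathbb EG.$$
Normalise $\mathbb EG^\sigma=1$ and put $a=\mathbb EG$. If $a\le1/2$, then $\mathcal D\ge1/2$ and $\operatorname{Ent}G^\sigma\le\ln q\le\sigma$, which suffices.

Otherwise $y=G/a\le2q^{1/\sigma}\le2e$, and
$$\operatorname{Ent}G^\sigma\le a^\sigma\,\mathbb E\int_1^y\sigma^2z^{\sigma-1}\ln z\,dz,\qquad\mathcal D=a^\sigma\,\mathbb E[(y^{\sigma-1}-1)(y-1)].$$
For $y\ge1$, the integral is at most $\sigma(y-1)(y^\sigma-1)\le\sigma(y+1)(y-1)(y^{\sigma-1}-1)$. For $y\le1$, the inequality $z\ln(1/z)\le1-z$ bounds it by $2\sigma(1-y)(1-y^{\sigma-1})$. Since $2e+1<7$, the claim follows.

For signed $F$ and $G=|F|$, we have $\mathcal D\le\mathbb E[\operatorname{sgn}(F)|F|^{\sigma-1}(F-\mathbb EF)]$. Applying this to $F=T_\tau g$ in each coordinate and summing gives (9).

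For (10), let the exponent grow according to $\sigma'=\sigma/7$. Then
$$\frac d{d\tau}\ln\|F\|_{\sigma}=\frac{\operatorname{Ent}|F|^\sigma+7\,\partial_\tau\mathbb E|F|^\sigma}{7\sigma\,\mathbb E|F|^\sigma}\le0,$$
where $\partial_\tau$ holds the exponent fixed. □

**Lemma A.4 (Compression under a known measure).** *Let $r\ge1$, $0<t\le1$ and $0<\zeta<1/2$. Let $\psi\le e^r\mu$ be a measure of mass at most $1$. There is a family $\mathcal A(\psi)$ with*
$$\ln|\mathcal A(\psi)|\le\exp\!\Big(O\Big(\frac{r+\ln n\,\ln(1/\zeta)}t\Big)\Big)$$
*such that every $g$ with $|g|\le1$ satisfies $\int(T_tg-a)^2d\psi\le\zeta^2$ for some $a\in\mathcal A(\psi)$.*

*Proof.* Let $\nu=\psi/2+(1-\psi(\Omega)/2)\mu$. This is a probability measure with $\mu/2\le\nu\le e^r\mu$. Let $\nu'\ge\mu/2$ be the law of $x'$ when $x\sim\nu$.

Regard $T_t$ as an operator $U:L^2(\nu')\to L^2(\nu)$. Both $U$ and $U^*$ are conditional expectations, so they contract every $L^\sigma$ norm. Put $P=UU^*$. Comparing measures in (10) gives, for norms under $\nu$,
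$$\|P\|_{\sigma\to\sigma e^{t/7}}\le(2e^r)^{1/\sigma}\le e^{2r/\sigma}\qquad(\sigma\ge\Lambda).\tag{11}$$
We pass from $L^2$ to $L^\infty$ in three stages.

1. Interpolate (11) at $\sigma=\Lambda$ with $\|P\|_{1\to1}\le1$, by the Riesz–Thorin theorem. For $\sigma\in[2,\Lambda]$, the interpolation weight of (11) is at least $1/2$. So one application of $P$ lowers $1/\sigma$ by at least $t/(16\Lambda)$, with norm at most $e^{2r/\Lambda}$. After $\lceil8\Lambda/t\rceil$ applications we reach $L^\Lambda$, with total norm $e^{O(r/t)}$.
2. Apply (11) another $O(\ln n/t)$ times to reach $\sigma\ge p\ln q+1$. The exponents $2r/\sigma$ form a geometric series with sum $O(r/t)$.
3. Every atom of $\nu$ has mass at least $q^{-p}/2$, so $\|\cdot\|_\infty\le e\|\cdot\|_\sigma$.

Thus $\|P^m\|_{2\to\infty}\le e^{O(r/t)}$ for some $m=O(\ln n/t)$. This norm bounds the Hilbert–Schmidt norm, so $\operatorname{tr}P^{2m}\le e^{O(r/t)}$.

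The eigenvectors of $P$ with eigenvalue at least $\zeta^2/8$ therefore span a space $V$ of dimension at most $(8/\zeta^2)^{2m}e^{O(r/t)}$. Each $Ug$ with $|g|\le1$ is within $\zeta/\sqrt8$ of the unit ball of $V$. Let $\mathcal A(\psi)$ be a $\zeta/\sqrt8$-net of that ball, of size at most $(9/\zeta)^{\dim V}$. Since $\psi\le2\nu$, the claim follows. □

For the rest of the proof, set
$$\eta=\frac1{2n},\qquad b=\frac\eta{4n},\qquad\beta=\frac{14s\ln(1/\eta)}t,\qquad r=8(\beta+1).$$

**Lemma A.5 (Short witnesses).** *There is a family $\mathcal W$ of functions bounded by $e^r$, with $\ln|\mathcal W|\le n^{O(s/t^2)}$, that has the following property. If $|g|\le1$ and $\|T_tg\|_s\ge\eta$, then $\mathbb E[gw]\ge b/4$ for some $w\in\mathcal W$.*

*Proof.* We construct $w$ from $g$, and then count the data needed to reconstruct $w$ without $g$.

**Step 1 (choosing the noise level).** The function $\Phi(\tau)=\mathbb E|T_\tau g|^s$ is nonincreasing and lies in $[\eta^s,1]$ on $[t/2,t]$. Apply the mean value theorem to $\ln\Phi$. By (9), there is $\tau\in[t/2,t]$ such that $F=T_\tau g$ satisfies
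$$\sum_k\mathbb E\operatorname{Ent}_k|F|^s\le\beta\,\mathbb E|F|^s.\tag{12}$$
Let $\nu$ be the probability measure proportional to $|F|^s\mu$.

**Step 2 (one Gibbs sweep).** Draw $Z^0\sim\nu$. For $k=1,\dots,p$, obtain $Z^k$ from $Z^{k-1}$ by the kernel $\mathsf G_k$ that resamples coordinate $k$ with probabilities proportional to $|F|^s$. Every $Z^k$ has law $\nu$. Define
$$M_k=\prod_{l\le k}\frac{|F(Z^l)|^s}{(\mathbb E_l|F|^s)(Z^l)}.$$
Each factor is a likelihood ratio against uniform resampling. So $\ln M_k$ is a submartingale and $1/M_k$ is a supermartingale. By (12), $\mathbb E\ln M_p\le\beta$.

Stop at the first $k$ with $M_k>e^r$, or at $p$, and call the stopped value $M$. Then $\mathbb E\ln M\le\beta$ and $\mathbb E(\ln M)_-\le\mathbb E[1/M]\le1$. Hence
$$\mathbb P(\max_kM_k>e^r)\le(\beta+1)/r=1/8.$$
Also $\nu(|F|<b)\le(b/\eta)^s\le1/(16n^2)$. So some $Z^k$ has $|F(Z^k)|<b$ with probability at most $1/8$.

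Call a path *good up to $k$* if $M_l\le e^r$ and $|F(Z^l)|\ge b$ for all $0\le l\le k$. Fix a start $Z^0=z$ from which the path is good up to $p$ with probability at least $3/4$.

Let $\mu_k$ be uniform on $\Omega_k=\{x:x_l=z_l\text{ for }l>k\}$. Let $\gamma_k$ be the law of $Z^k$ restricted to paths good up to $k$. The points $z$ and $Z^k$ determine the path, whose probability is $q^{-k}M_k$. Therefore
$$\gamma_k\le e^r\mu_k,\qquad\gamma_k\le\gamma_{k-1}\mathsf G_k,\qquad\gamma_p(\Omega)\ge3/4.\tag{13}$$

**Step 3 (encoding the sweep).** Put $\xi=b/(24pqs)$ and $\zeta=\xi/(3pq)$. We build measures $\psi_k\le e^r\mu_k$ of mass at most $1$, starting with the point mass $\psi_0$ at $z$.

Given $\psi_{k-1}$, resample coordinate $k$ uniformly to obtain $\psi_k^+\le e^r\mu_k$. The noise operator is a product over coordinates and $\tau\ge t/2$. So the restriction of $F$ to $\Omega_k\cong[q]^k$ is $T_{t/2}$ applied to a function bounded by $1$. By Lemma A.4, choose $a_k\in\mathcal A(\psi_k^+)$ with
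$$\int(F-a_k)^2d\psi_k^+\le\zeta^2.\tag{14}$$
Let $\widehat{\mathsf G}_k$ resample coordinate $k$ with probabilities proportional to $|a_k|^s$, or uniformly if these all vanish. Define, pointwise,
$$\psi_k=\min\{\psi_{k-1}\widehat{\mathsf G}_k,\ e^r\mu_k\}.$$
Fix the families $\mathcal A(\cdot)$ once and for all. Then $\psi_k$ is determined by $z$ and the indices of $a_1,\dots,a_k$ in their families.

**Step 4 (errors only add).** Let $\Delta_k$ be the mass of $(\gamma_k-\psi_k)_+$, and let $\omega=\min\{\gamma_{k-1},\psi_{k-1}\}$. By (13), capping at $e^r\mu_k$ does not affect $\Delta_k$. Moreover,
$$\gamma_k-\psi_{k-1}\widehat{\mathsf G}_k\le(\gamma_{k-1}-\omega)\mathsf G_k+\omega(\mathsf G_k-\widehat{\mathsf G}_k).$$
It follows that
$$\Delta_k\le\Delta_{k-1}+\int\operatorname{TV}\big(\mathsf G_k(x,\cdot),\widehat{\mathsf G}_k(x,\cdot)\big)\,d\omega(x).$$

Consider the line of $q$ points through $x$ in coordinate $k$. By (14), the points $x$ whose line contains an error $|F-a_k|>\xi$ have $\omega$-mass at most $q\zeta^2/\xi^2\le1/(8p)$.

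For any other $x$ in the support of $\omega$, let $B$ be the maximum of $|F|$ on its line. Then $B\ge b\ge s\xi$. The weights $|F|^s$ and $|a_k|^s$ differ by at most $s\xi(B+\xi)^{s-1}\le es\xi B^{s-1}$ at each point, and the former sum to at least $B^s$. The total variation distance is thus at most $eqs\xi/b\le1/(8p)$.

Since $\Delta_0=0$, we get $\Delta_p\le1/4$. By (13), $\psi_p(|F|\ge b)\ge1/2$.

**Step 5 (the witness).** Choose $a\in\mathcal A(\psi_p)$ with $\int(F-a)^2d\psi_p\le\zeta^2$. Put $\tilde w=\operatorname{sgn}(a)\,d\psi_p/d\mu$. Then $|\tilde w|\le e^r$, $\mathbb E|\tilde w|\le1$, and
$$\mathbb E[F\tilde w]\ge\int|F|\,d\psi_p-2\zeta\ge b/3.$$
Round $\tau$ down to a multiple $\tau'$ of $b/(24p)$. This changes $T_\tau g$ by at most $2p|\tau-\tau'|\le b/12$. So $w=T_{\tau'}\tilde w$ satisfies $|w|\le e^r$ and $\mathbb E[gw]\ge b/4$.

The function $w$ is determined by $z$, $\tau'$ and $p+1$ indices. We have $r=O(s\ln n/t)$ and $\ln(1/\zeta)=O(\ln(ns))=O(s)$. By Lemma A.4, each index takes $n^{O(s/t^2)}$ bits. Let $\mathcal W$ be the set of all witnesses obtained in this way. □

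**Completing the proof.** Let $|g|\le1$ and start with $g_0=0$. While $\|T_t(g-g_i)\|_s>1/n$, apply Lemma A.5 to $(g-g_i)/2$. It gives $w_i\in\mathcal W$ with $\mathbb E[(g-g_i)w_i]\ge b/2$.

Let $g_{i+1}$ be $g_i+\frac b2e^{-2r}w_i$, clipped pointwise to $[-1,1]$. Clipping cannot increase the distance to $g$, so
$$\|g-g_{i+1}\|_2^2\le\|g-g_i\|_2^2-\tfrac14b^2e^{-2r}.$$
The process therefore stops within $4e^{2r}/b^2=n^{O(s/t)}$ steps.

The final function $T_tg_i$ takes values in $[-1,1]$, is within $1/n$ of $T_tg$ in $L^s$, and is determined by the list of witnesses. Let $\mathcal N$ be the set of all such functions. Then
$$\ln|\mathcal N|\le n^{O(s/t)}\ln(|\mathcal W|+1)\le n^{O(s/t^2)}.\qquad\square$$
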